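\documentclass[10pt,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\SO}{\mathit{SO}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\huge Fixed-Budget Rebate \emph{versus} Time-of-Day Pricing:
A Short Proof of the Robustness Comparison for Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A provider that pays users to avoid peak hours must set its rewards from an
estimate of their costs. Loiseau, Schwartz, Musacchio, Amin and Sastry gave a
criterion that decides whether a fixed-budget rebate or a time-of-day price
loses less welfare when this estimate is slightly wrong. In this paper, we give
a short, self-contained proof of their criterion in the same setting: an
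arbitrary finite measure of user types, an interior optimum, and an aggregate
response with a non-degenerate first-order expansion. The proof splits the
welfare at a single price. This replaces their variational analysis of the
social optimum and reduces the comparison to completing a square, which also
gives the leading term of each welfare loss. We recover every inequality of the
original theorem, except that in one borderline case the rebate need not be
strictly suboptimal. An example shows that this exception is unavoidable.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Access networks are crowded for a few hours of the day and lightly used during
the others. A provider can exploit this imbalance by paying its users to reduce
their peak-time demand. It may announce a reward per unit of reduction
(\emph{time-of-day pricing}), or a total sum to be divided in proportion to the
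reductions (a \emph{fixed-budget rebate}). In both cases, the right amount
depends on user costs that the provider can only estimate.

Loiseau, Schwartz, Musacchio, Amin and Sastry~\cite{LSMAS} studied the effect
of a small estimation error. Their main result
\cite[Theorem~3]{LSMAS}\footnote{Numbered items of \cite{LSMAS} refer to its
arXiv version.} ranks the welfare of the two mechanisms by means of three
slopes. To obtain it, they characterize the social optimum through compactness
in a function space and G\^ateaux derivatives on three classes of types. They
then follow the equilibria using the slopes of the perturbed best responses.
Finally, they expand the welfare around the perturbed optimum. As written, this
last step bounds each loss only from above. A ranking also requires the
curvature of the welfare, at a point that moves with the error.

In this article, we work with a price, and we expand only around the
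\emph{unperturbed} price. The argument has three parts:
\begin{itemize}
\item[(i)] All the equilibria lie on one supply curve, and each is the zero of
an increasing function of one variable.
\item[(ii)] At any price, the welfare splits into two terms. At a suitable
price, one profile maximizes both terms, so it is the social optimum.
\item[(iii)] For a small error under which the supply curve has a first-order
expansion, the same splitting places the three welfares on one parabola, up to
higher-order terms. The criterion of \cite{LSMAS} compares distances to its
vertex.
\end{itemize}

We need no compactness or differentiation in a function space, no separate
treatment of boundary types, and no derivative at a perturbed point. No result
of \cite{LSMAS} is assumed.

Two points about the statement need care. First, \cite{LSMAS} asserts that the
better mechanism is always strictly suboptimal. This can be false when two of
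the three slopes coincide; we prove it in all other cases and characterize
equality. Second, the first-order expansion is used in the proof in
\cite{LSMAS} without being listed as a hypothesis. We state it, check that it
follows from the slope formula used there, and show that it cannot be omitted.
These checks are separate from the proof itself, which consists of
Sec.~\ref{sec.reduction} and Appendices~\ref{app.nash}--\ref{app.main}.

Sec.~\ref{sec.related} reviews earlier work, and Sec.~\ref{sec.model} sets up
the model. The results are stated in Sec.~\ref{sec.analysis} and proved in the
Appendices. Sec.~\ref{sec.conclusion} comments on their scope.

\section{Related work}
\label{sec.related}

In \cite{Morgan}, Morgan shows how a lottery with a fixed prize can finance a
public good. Loiseau \emph{et al.} adapt this idea to congestion in
\cite{Raffle}, and compare it with time-of-day pricing in
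\cite{Allerton,LSMAS}. We know of no later proof of their comparison. The model
and the substance of Theorems~\ref{thm.nash}--\ref{thm.main} are theirs. So are
the fixed-point argument for the equilibrium, the view of the optimum as a
third mechanism, and the first-order formula for the equilibrium displacement,
all of which we derive again. Our contribution is the shorter route to the
welfare ranking, together with the loss formula \eqref{eq.loss} in this model
and the two points just mentioned.

Comparing policy instruments under cost uncertainty is a classical subject in
economics. In \cite{W74}, Weitzman ranks price and quantity controls using
quadratic approximations of costs and benefits, and in \cite{W78} he considers
reward schedules between these extremes. In \cite{CG}, Cohen and Glazer add a
fixed budget as a third instrument and show that it can outperform both. Our
final computation is of Weitzman's kind, and \eqref{eq.loss} is the area of a
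deadweight-loss triangle in the sense of Harberger~\cite{Harberger}. Here, the
quadratic expression is derived, with its error term, for an arbitrary
population of users with bounded actions.

The tools are also standard. Splitting a welfare problem at a price is
Lagrangian decomposition, familiar in networking from Kelly, Maulloo and
Tan~\cite{KMT}. The relation \eqref{eq.hotelling} between surplus and supply is
Hotelling's lemma~\cite{Hotelling}. Appendix~\ref{app.slope} borrows the
argument of Scheff\'e~\cite{Scheffe}. We prove each of these facts where we
need it.

\section{Model}
\label{sec.model}

We use the model of \cite[Sec.~III]{LSMAS}. Users are non-atomic, and their
types $\theta\in\Theta$ are distributed according to a finite non-zero measure
$\mu$, which may have atoms. All functions of $\theta$ are taken to be
measurable.

\subsection{User utility}

A \emph{profile} $y$ assigns to each type a reduction $y_\theta\in[0,d]$ of its
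peak-time demand. The total reduction $G=\int y_\theta\ud\mu$ lies in $[0,D]$,
where $D=d\,\mu(\Theta)>0$. Up to an additive constant, type $\theta$ has
utility
\[
(d-y_\theta)h(G)-c_\theta(y_\theta).
\]
Here $h$ is the unit benefit of decongestion and $c_\theta$ is the cost of
shifting. Among the assumptions of \cite{LSMAS}, we need only the following:
\begin{trivlist}
\item[\bf (A1)] $h$ is increasing, strictly concave and twice differentiable on
$[0,D]$;
\item[\bf (A2)] each $c_\theta$ is strictly convex and differentiable on
$[0,d]$.
\end{trivlist}
With $B(G)=(D-G)h(G)$, the welfare is
\begin{equation}
\label{eq.W}
W(y)=B(G)-\int c_\theta(y_\theta)\ud\mu ,
\end{equation}
which is understood to be finite for every profile.

\subsection{Incentive mechanisms}

Mechanism $j$ adds the reward $r_j(G)y_\theta$ to the utility. The unit rewards
are
\[
r_R(G)=\frac RG,\quad r_T(G)=r,\quad r_{\SO}(G)=(D-G)h'(G),
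\]
with parameters $R,r\ge0$. The first is the fixed-budget rebate and the second
is time-of-day pricing. The third is an auxiliary mechanism, which will produce
the social optimum. As in \cite{LSMAS}, $r_R(0)=+\infty$ if $R>0$, and
$r_R\equiv0$ if $R=0$. Rewards are transfers financed by the subscription
price, so they do not enter \eqref{eq.W}. A profile is a \emph{Nash
equilibrium} if every type maximizes its utility, reward included, taking $G$
as given.

\subsection{Model reduction to a single price}
\label{sec.reduction}

Given $G$, a user maximizes $\lambda y_\theta-c_\theta(y_\theta)$, where the
\emph{price} $\lambda$ equals
\[
\lambda_j(G)=r_j(G)-h(G).
\]
By (A1), each $\lambda_j$ is continuous and strictly decreasing. Since
$B'=\lambda_{\SO}$, the function $B$ is strictly concave.

For any real $\lambda$, let $x_\theta(\lambda)$ be the user's unique maximizer.
By (A2), it is the inverse of $c_\theta'$, extended by the constants $0$ and
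$d$, so it is continuous and non-decreasing. Define the \emph{supply} and the
\emph{surplus}
\begin{align*}
S(\lambda)&=\int x_\theta(\lambda)\ud\mu,\\
\Pi(\lambda)&=\int\big[\lambda x_\theta(\lambda)
   -c_\theta(x_\theta(\lambda))\big]\ud\mu .
\end{align*}
Then $S$ is non-decreasing, and continuous by dominated convergence. Using the
maximizer for one price as a candidate at another gives
$tS(\lambda)\le\Pi(\lambda+t)-\Pi(\lambda)\le tS(\lambda+t)$. Hence
\begin{equation}
\label{eq.hotelling}
\Pi'=S.
\end{equation}
Finally, for every price $\lambda$ and every profile $y$ with total $G$,
\begin{equation}
\label{eq.split}
W(y)=\big[B(G)-\lambda G\big]
     +\int\big[\lambda y_\theta-c_\theta(y_\theta)\big]\ud\mu .
\end{equation}
This is the splitting on which the proof rests.

\section{Analysis}
\label{sec.analysis}

Assumptions (A1) and (A2) are in force throughout. We first identify the
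equilibria and the optimum, and then compare their welfares.

\subsection{Nash equilibrium existence and uniqueness}

\begin{theorem}
\label{thm.nash}
For each $j\in\{R,T,\SO\}$, the equation
\begin{equation}
\label{eq.fp}
G=S(\lambda_j(G))
\end{equation}
has exactly one solution $G_j$, and $x(\lambda_j(G_j))$ is the only Nash
equilibrium of mechanism $j$.
\end{theorem}

Intuitively, the users determine the supply curve, and a mechanism only selects
a point on it. The right side of \eqref{eq.fp} is the aggregate best response
of \cite{LSMAS}.

\subsection{Social optimum}

\begin{theorem}
\label{thm.so}
The equilibrium $x^*$ of mechanism $\SO$ is the unique maximizer of $W$, up to
null sets. If its total $G^*$ is positive, then $x^*$ is also the equilibrium
of mechanisms $T$ and $R$ with parameters
\begin{equation}
\label{eq.calib}
r^*=r_{\SO}(G^*),\qquad R^*=G^*r^*.
\end{equation}
\end{theorem}

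The reason is that, at the price $B'(G^*)$, the two terms of \eqref{eq.split}
are maximized simultaneously.

\subsection{Comparison of the two incentive mechanisms}
\label{sec.comparison}

The provider computes \eqref{eq.calib} from estimated costs $c_\theta$. We
write $G_0$ for the corresponding optimal total and assume, as in \cite{LSMAS},
that $0<G_0<D$. The three prices $\lambda_j(G_0)$ then have a common value
$\lambda_0$. The true costs are
\[
\tilde c_\theta=c_\theta+\eps\,p_\theta .
\]
Again as in \cite{LSMAS}, the functions $p_\theta$ are fixed and continuously
differentiable, $\sup_{\theta,x}|p'_\theta(x)|<\infty$, and $\tilde c_\theta$
satisfies (A2) for small $|\eps|$.

Everything above applies to the true costs. We denote the resulting supply and
surplus by $S(\lambda,\eps)$ and $\Pi(\lambda,\eps)$. With $R^*$ and $r^*$ held
fixed, mechanism $j$ has equilibrium total $G_j(\eps)$ and equilibrium welfare
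$W_j(\eps)$.\footnote{The participation constraint of \cite{LSMAS} holds
strictly at $\eps=0$, and so is inactive for small $|\eps|$.} By
Theorem~\ref{thm.so}, the true optimum has $G^*(\eps)=G_{\SO}(\eps)$ and
$W^*(\eps)=W_{\SO}(\eps)$.

The analysis in \cite{LSMAS} linearizes the aggregate best response (in the
proof of its Lemma~2), and assumes that the perturbation has a non-zero
first-order effect. In our notation, this reads:
\begin{trivlist}
\item[\bf (D)] there are constants $A$ and $J\ne0$ such that, as
$(t,\eps)\to0$,
\[
S(\lambda_0+t,\eps)=G_0+At+J\eps+o(|t|+|\eps|).
\]
\end{trivlist}
Put
\[
b_j=-\lambda_j'(G_0),\qquad \alpha_j=Ab_j,\qquad k_j=\frac1{1+\alpha_j}.
\]
By monotonicity, $A$ and $b_j$ are non-negative. By the chain rule, $-\alpha_j$
is the slope of the unperturbed aggregate best response at $G_0$, so $\alpha_j$
has the same meaning as in \cite{LSMAS}. The two conditions of that paper are
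\begin{trivlist}
\item[\bf (C1)] $|k_R-k_{\SO}|<|k_T-k_{\SO}|$,
\item[\bf (C2)] $|k_R-k_{\SO}|>|k_T-k_{\SO}|$.
\end{trivlist}

\begin{theorem}
\label{thm.main}
In the setting above, assume \textup{(D)}. There is $\eps_m>0$ such that, for
$0<|\eps|<\eps_m$:
\begin{enumerate}[(i)]
\item under \textup{(C1)},
\[
W_T(\eps)<W_R(\eps)\le W^*(\eps),
\]
with equality if and only if $G_R(\eps)=G^*(\eps)$, which can happen only when
$\alpha_R=\alpha_{\SO}$;
\item under \textup{(C2)},
\[
W_R(\eps)<W_T(\eps)<W^*(\eps).
\]
\end{enumerate}
Moreover, under either condition, $A>0$ and, for $j\in\{R,T\}$,
\begin{equation}
\label{eq.loss}
\lim_{\eps\to0}\frac{W^*(\eps)-W_j(\eps)}{\eps^2}
=\frac{(1+\alpha_{\SO})J^2}{2A}\,(k_j-k_{\SO})^2 .
\end{equation}
\end{theorem}

Intuitively, the error shifts the supply by $J\eps$, and mechanism $j$ lets a
fraction $k_j$ of this shift reach the equilibrium. The best fraction is
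$k_{\SO}$, and the loss is quadratic in the deviation from it.

\subsection{Relation to the original statement}
\label{sec.relation}

The conclusions (i) and (ii) are those of \cite[Theorem~3]{LSMAS}, except that
the latter asserts $W_R(\eps)<W^*(\eps)$ even when $\alpha_R=\alpha_{\SO}$. The
following example shows that this assertion cannot be kept.

\begin{example}[An exactly optimal rebate]
Take one type of mass $1$, and $d=D=3$. Let $h$ be a negative function
satisfying (A1) with $h'(G)=2/(G(3-G))$ near $G=1$. Such a function exists,
since this expression is positive and has a negative derivative at $1$. Let
$c(x)=p(x)=(2-h(1))x^2/2$. Then $G_0=1$, $\lambda_0=2-h(1)$ and $R^*=r^*=2$.
Locally $S(\lambda,\eps)=\lambda/((1+\eps)\lambda_0)$, so (D) holds with
$A=1/\lambda_0$ and $J=-1$. We have $b_R=b_{\SO}=3$ and $b_T=1$, so (C1) holds.
However, $r_R(G)=2/G=r_{\SO}(G)$ near $1$. These two mechanisms therefore have
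the same equilibrium, and $W_R(\eps)=W^*(\eps)$, for all small $|\eps|$.
\end{example}

Next, (D) asks for no more than \cite{LSMAS} already uses. Let $\Theta_2$ be
the set of types with $0<x_\theta(\lambda_0,0)<d$. In
\cite[Appendix~G-B]{LSMAS}, the slope of the unperturbed supply is computed as
\begin{equation}
\label{eq.slope}
\frac{\partial S}{\partial\lambda}(\lambda_0,0)
=\int_{\Theta_2}\big((c_\theta')^{-1}\big)'(\lambda_0)\ud\mu .
\end{equation}

\begin{proposition}
\label{prop.slope}
If the two sides of \eqref{eq.slope} exist, are finite and are equal, then $S$
is differentiable at $(\lambda_0,0)$. Thus \textup{(D)} holds whenever, in
addition, the first-order effect of the perturbation is non-zero.
\end{proposition}

Some regularity of this kind is necessary: the mere existence of the two
partial derivatives of $S$ does not suffice.

\begin{example}[Partial derivatives are not enough]
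Take $d=2$ and four types of masses $1,1,1,12$, so that $D=30$. Let
$h(G)=-81e^{(3-G)/81}$, $c_\theta(x)=\gamma_\theta x+x^2/2$ and
$p_\theta(x)=\beta_\theta x$, where $\gamma=(108,106,107,200)$ and
$\beta=(2,-2,1,0)$. Then $G_0=3$, $\lambda_0=108$ and
$(b_T,b_{\SO},b_R)=(1,\frac73,10)$. For small $t$ and $\eps$,
\begin{align*}
S(108+t,\eps)=3+t-\eps&+\max(t-2\eps,0)\\
&+\min(t+2\eps,0).
\end{align*}
The partial derivatives are $2$ and $-1$. They give
$(k_T,k_{\SO},k_R)=(\frac13,\frac3{17},\frac1{21})$, which satisfies (C1).

For small $\eps>0$, however, the supply is $3+t-\eps$ on $0\le t\le\eps$, and
by monotonicity this range contains all three equilibrium prices. The
computation of Appendix~\ref{app.main} thus applies with $A=1$. It gives
$(k_T,k_{\SO},k_R)=(\frac12,\frac3{10},\frac1{11})$, and hence the opposite
ranking $W_R(\eps)<W_T(\eps)$.
\end{example}

\section{Concluding remarks}
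\label{sec.conclusion}

This paper derives both the social optimum and the robustness criterion of
\cite{LSMAS} from the splitting \eqref{eq.split}. The particular forms $R/G$
and $r$ play almost no role. Under (D) with $A>0$, the same proof gives
\eqref{eq.loss} for any continuous non-increasing unit reward that is
differentiable at $G_0$ and equals $r^*$ there. Like the original theorem, the
result is local: $\eps_m$ depends on the model and on the direction of the
perturbation, and we make no claim about large errors.

\begin{thebibliography}{11}

\bibitem{LSMAS}
P.~Loiseau, G.~Schwartz, J.~Musacchio, S.~Amin, and S.~S. Sastry, ``Incentive
mechanisms for Internet congestion management: Fixed-budget rebate versus
time-of-day pricing,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, no.~2, 2014.
arXiv:1305.6971.

\bibitem{Morgan}
J.~Morgan, ``Financing public goods by means of lotteries,'' \emph{Rev. Econ.
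Stud.}, vol.~67, no.~4, pp. 761--784, 2000.

\bibitem{Raffle}
P.~Loiseau, G.~Schwartz, J.~Musacchio, S.~Amin, and S.~S. Sastry, ``Congestion
pricing using a raffle-based scheme,'' in \emph{Proc. NetGCooP}, 2011.

\bibitem{Allerton}
P.~Loiseau, G.~Schwartz, J.~Musacchio, and S.~Amin, ``Incentive schemes for
Internet congestion management: Raffles versus time-of-day pricing,'' in
\emph{Proc. Allerton Conf.}, 2011.

\bibitem{W74}
M.~L. Weitzman, ``Prices vs. quantities,'' \emph{Rev. Econ. Stud.}, vol.~41,
no.~4, pp. 477--491, 1974.

\bibitem{W78}
M.~L. Weitzman, ``Optimal rewards for economic regulation,'' \emph{Amer. Econ.
Rev.}, vol.~68, no.~4, pp. 683--691, 1978.

\bibitem{CG}
L.~R. Cohen and A.~Glazer, ``Prices, quantities, or budgets: Optimal policy
under uncertainty,'' working paper, Dept. of Economics, UC Irvine, 2008--09
series.

\bibitem{Harberger}
A.~C. Harberger, ``The measurement of waste,'' \emph{Amer. Econ. Rev.},
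vol.~54, no.~3, pp. 58--76, 1964.

\bibitem{KMT}
F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan, ``Rate control for communication
networks: Shadow prices, proportional fairness and stability,'' \emph{J. Oper.
Res. Soc.}, vol.~49, no.~3, pp. 237--252, 1998.

\bibitem{Hotelling}
H.~Hotelling, ``Edgeworth's taxation paradox and the nature of demand and
supply functions,'' \emph{J. Polit. Econ.}, vol.~40, no.~5, pp. 577--616, 1932.

\bibitem{Scheffe}
H.~Scheff\'e, ``A useful convergence theorem for probability distributions,''
\emph{Ann. Math. Statist.}, vol.~18, no.~3, pp. 434--438, 1947.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm.nash}}
\label{app.nash}

By definition, the equilibria are the profiles $x(\lambda_j(G))$ for which $G$
solves \eqref{eq.fp}. The function $G-S(\lambda_j(G))$ is continuous and
strictly increasing. It is non-positive at $0$ and non-negative at $D$, so it
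has exactly one zero. (For the rebate with $R>0$, its value at $0$ is the limit
$-D$. This agrees with the model, in which the infinite reward rules out an
equilibrium with $G=0$.) \qed

\section{Proof of Theorem~\ref{thm.so}}
\label{app.so}

In \eqref{eq.split}, take $\lambda=\lambda_{\SO}(G^*)=B'(G^*)$. Since $B$ is
concave, the first term is largest at $G=G^*$. The second term is largest
exactly when $y=x(\lambda)=x^*$ almost everywhere. As $x^*$ has total $G^*$, it
is the unique maximizer of the sum. With the parameters \eqref{eq.calib}, the
three prices $\lambda_j(G^*)$ coincide, so the three mechanisms have the same
equilibrium. \qed

\section{Proof of Theorem~\ref{thm.main}}
\label{app.main}

If $A=0$, then every $k_j$ equals $1$ and neither (C1) nor (C2) holds. So let
$A>0$. Fix $j\in\{R,T,\SO\}$, and write its equilibrium total and price as
$G_0+g$ and $\lambda_0+t$.

\emph{Step 1: the equilibrium.} The map $G\mapsto S(\lambda_j(G),\eps)$ is
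non-increasing, so its fixed point lies between $G_0$ and the image
$S(\lambda_0,\eps)$ of $G_0$. Thus $g=O(\eps)$ by (D), and
$t=-b_jg+o(\eps)$. By (D) again, $g=At+J\eps+o(\eps)$. Solving these two
relations gives
\begin{equation}
\label{eq.gt}
g=k_jJ\eps+o(\eps),\qquad At=(k_j-1)J\eps+o(\eps).
\end{equation}

\emph{Step 2: the welfare.} At the equilibrium price, \eqref{eq.split} reads
\[
W_j(\eps)=B(G_0+g)-(\lambda_0+t)(G_0+g)+\Pi(\lambda_0+t,\eps).
\]
Integrating the first-order expansions of $B'=\lambda_{\SO}$ and of
$\partial\Pi/\partial\lambda=S$, we obtain
\begin{align*}
B(G_0+g)&=B(G_0)+\lambda_0g-\tfrac12b_{\SO}g^2+o(\eps^2),\\
\Pi(\lambda_0+t,\eps)&=\Pi(\lambda_0,\eps)+(G_0+J\eps)t
   +\tfrac12At^2+o(\eps^2).
\end{align*}
Let $U(\eps)=B(G_0)-\lambda_0G_0+\Pi(\lambda_0,\eps)$. It does not depend on
$j$, so there is no need to expand it. Using $g-J\eps=At+o(\eps)$ and then
\eqref{eq.gt}, we get
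\begin{align*}
W_j(\eps)&=U(\eps)-\tfrac12b_{\SO}g^2-\tfrac12At^2+o(\eps^2)\\
&=U(\eps)-\frac{J^2\eps^2}{2A}
   \big[\alpha_{\SO}k_j^2+(1-k_j)^2\big]+o(\eps^2).
\end{align*}

\emph{Step 3: the comparison.} The bracket equals
\[
(1+\alpha_{\SO})(k_j-k_{\SO})^2+1-k_{\SO}.
\]
Subtracting $W_j$ from $W_{\SO}=W^*$ proves \eqref{eq.loss}. Since $J\ne0$,
this gives $W_T<W_R$ under (C1) and $W_R<W_T$ under (C2), for small
$\eps\ne0$. It also gives $W_j<W^*$ whenever $\alpha_j\ne\alpha_{\SO}$. This is
always the case for $j=T$, because
\[
b_{\SO}-b_T=h'(G_0)-(D-G_0)h''(G_0)>0 .
\]

Finally, by Theorem~\ref{thm.so}, $W_R\le W^*$, with equality exactly when the
two profiles agree almost everywhere. These profiles are pointwise ordered,
since each $x_\theta$ is monotone in the price. Hence they agree almost
everywhere exactly when $G_R(\eps)=G^*(\eps)$. \qed

\section{Proof of Proposition~\ref{prop.slope}}
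\label{app.slope}

This appendix is not used in the proof of Theorem~\ref{thm.main}. Let
$x_\theta(\cdot)$ be the unperturbed response and
$x^0_\theta=x_\theta(\lambda_0)$. Let $a_\theta\ge0$ be the integrand of
\eqref{eq.slope} on $\Theta_2$, and zero elsewhere. Choose $M>0$ bounding all
the $|p'_\theta|$. Let $(t,\eps)\to0$ along a sequence of non-zero points, and
put
\[
\delta=|t|+M|\eps|,\qquad
q_\theta=\frac{x_\theta(\lambda_0+\delta)-x_\theta(\lambda_0-\delta)}{2\delta}.
\]
We have $q_\theta\ge0$, and $q_\theta\to a_\theta$ almost everywhere on
$\Theta_2$. So $\int(a-q)^+\ud\mu\to0$ by dominated convergence. Also
$\int(q-a)\ud\mu\to0$ by \eqref{eq.slope}. Hence $\int|q-a|\ud\mu\to0$.

Let $y_\theta$ be the perturbed response to the price $\lambda_0+t$. Its
first-order condition says that
\[
y_\theta=x_\theta\big(\lambda_0+t-\eps p'_\theta(y_\theta)\big),
\]
and therefore $|y_\theta-x^0_\theta|\le2\delta q_\theta$. Define
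\[
e_\theta=\delta^{-1}\big|y_\theta-x^0_\theta
   -a_\theta\big(t-\eps p'_\theta(x^0_\theta)\big)\big| .
\]
Since $p'_\theta$ is continuous, $e_\theta\to0$ almost everywhere on
$\Theta_2$. On all of $\Theta$ we have $e\le2q+a$, so
\[
e\le\min(e,3a)+2|q-a| .
\]
Both terms on the right have integrals tending to zero, the first by dominated
convergence. Thus $S$ is differentiable at $(\lambda_0,0)$, with
$A=\int a_\theta\ud\mu$ and $J=-\int a_\theta p'_\theta(x^0_\theta)\ud\mu$.
\qed

\end{document}
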